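\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,pifont}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf A Short Convergence Proof for Pareto Fair\\ Principal Component Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kamani, Haddadpour, Forsati and Mahdavi learn a fair subspace by multi-objective gradient descent. Their main theorem bounds a weighted optimality gap at the $T$th iterate by $RL/(2\sqrt T)$. We give a short, self-contained proof of this inequality, with the same iterate, weights, step size and constant. The proof adds up tangent planes and completes a single square. It needs no Lagrangian duality, no recursion for the distance to a solution, and no bound on the gradients. Read literally, the original statement is false. We prove it for the unprojected iteration that the original proof analyzes, for convex $L$-smooth objectives and $T\ge\max\{2,R^2\}$, and we show by examples that none of these conditions can be dropped.
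\end{abstract}

\section{Introduction}
A subspace that represents a population well on average may represent some of its groups poorly. Fair principal component analysis (PCA) therefore weighs the total reconstruction loss against the disparities between groups. \citet{kamani} keep these quantities as separate objectives and move in a direction along which all of them decrease. Their central guarantee, Theorem~2 of that paper, states that for convex objectives $f_1,\ldots,f_m$ and step size $\eta=R/(L\sqrt T)$,
\begin{equation}\label{eq:main}
\sum_{i=1}^m\bar\lambda_i\bigl(f_i(\bU_T)-f_i(\bU^*)\bigr)\le\frac{RL}{2\sqrt T}.
\end{equation}
Here $\bU^*$ is a Pareto efficient point at distance $R$ from the initial point $\bU_1$, the weights $\bar\lambda_i$ average those chosen by the algorithm, and $L$ is a Lipschitz constant.

The original argument obtains the direction from the Karush--Kuhn--Tucker (KKT) conditions, follows the distance to $\bU^*$ from step to step, and bounds the norm of every direction by $L$. It arrives at $R^2/(2\eta T)+\eta L^2/2$, which is twice the right-hand side of~\eqref{eq:main}.

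Our proof looks at the sum $\bS$ of all the directions. Convexity supplies the cross terms in the expansion of $\|\bS\|^2$, and the decrease of the objectives supplies the diagonal terms. What remains is a concave quadratic in $\bS$, whose maximum gives exactly~\eqref{eq:main}. Table~\ref{tab:comp} compares the arguments.

\begin{table}[t]
\centering\small
\begin{tabular}{|c|c|c|c|c|}
\hline
Analysis & Iterate & Bound & Used besides convexity & Method\\ \hline
\citet{kamani} & $\bU_T$ & $\frac{R^2}{2\eta T}+\frac{\eta L^2}{2}$ & bounded gradients, descent & KKT + DR\\ \hline
\citet{fvv,tanabe} & $\bU_{T+1}$ & $\frac{R^2}{2\eta T}$ & smoothness, short steps & KKT + DR\\ \hline
\textbf{Theorem~\ref{thm:convex}} & $\bU_T$ & $\frac{R^2}{2\eta T}$ & smoothness, short steps & one square\\ \hline
\end{tabular}
\caption{Bounds on the weighted gap for the unprojected iteration with constant step $\eta$, where the weights are averaged over $T\ge2$ iterations. DR stands for a recursion on the distance to $\bU^*$.}\label{tab:comp}
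\end{table}

\paragraph{Contributions}
\begin{itemize}
\item We prove~\eqref{eq:main} from first principles. The bound holds against every comparison point, Pareto efficient or not, and the monotonicity of the objectives is proved along the way.
\item We give counterexamples showing why the printed statement needs correction.
\item We recover, in a few more lines, the weaker bound that the original proof establishes and the nonconvex guarantee of the same paper.
\end{itemize}

\section{Related Work}
Measuring fairness in PCA by each group's excess reconstruction loss is due to \citet{samadi}. The common descent direction used by \citet{kamani} goes back to \citet{mukai} and \citet{fs}; see also \citet{desideri}.

The closest earlier result is that of \citet{fvv}, who prove an $\mathcal O(1/T)$ rate for smooth convex objectives in terms of averaged weights. Related rates appear in \citet{zeng}. The analysis has been extended to proximal steps by \citet{tanabe}, to other monotone directions by \citet{hu}, and to adaptive steps by \citet{jiang}. The argument of Fliege, Vaz and Vicente is the simplest earlier one that we know. With $T$ weights it bounds the gap at $\bU_{T+1}$, which is a weaker conclusion than a bound at $\bU_T$.

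Our two devices come from scalar optimization. Adding linear lower bounds and optimizing once against a quadratic is the viewpoint of dual averaging \citep{nesterov09}. Inequality~\eqref{eq:double} below is a multi-objective form of the double sufficient decrease inequality of \citet{tv}. We prove it by comparing a lower and an upper bound at an auxiliary point, as in the textbook proof of cocoercivity \citep[Theorem~2.1.5]{nesterov04}. None of these results is assumed in our proofs.

\section{Problem Formulation}
Matrices are written in bold capitals, $\ip{\cdot}{\cdot}$ is the trace inner product, and $\|\cdot\|$ is the Frobenius norm. The probability simplex in $\mathbb R^m$ is $\Delta_m$. A function $h$ is \emph{$L$-smooth} if its gradient is $L$-Lipschitz. Integrating $\ip{\nabla h(\bU+s\bE)-\nabla h(\bU)}{\bE}\le Ls\|\bE\|^2$ over $s\in[0,1]$ then gives
\begin{equation}\label{eq:smooth}
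h(\bU+\bE)\le h(\bU)+\ip{\nabla h(\bU)}{\bE}+\frac L2\|\bE\|^2 .
\end{equation}

\subsection{Fair PCA}
Let $\bX\in\mathbb R^{n\times d}$ be the data, and let $\mathcal P_r$ be the set of $d\times r$ matrices with orthonormal columns. The reconstruction loss of $\bU\in\mathcal P_r$ is $\|\bX\|^2-\|\bX\bU\|^2$. The disparity error of a group is the loss on its own rows minus the least loss attainable on those rows. The objectives of \citet{kamani} are the total loss and penalties on the pairwise differences of disparity errors, each regularized by $\alpha\|\bU\|^2$. A feasible point is \emph{Pareto efficient} if no feasible point improves one objective without worsening another.

Their convergence theorems are stated for a general vector of objectives, and so are ours. From now on $f_1,\ldots,f_m:\mathbb R^{d\times r}\to\mathbb R$ are differentiable, and $\mathcal F$ is the set of their convex combinations. Convexity and $L$-smoothness pass from the $f_i$ to every member of $\mathcal F$.

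\subsection{Pareto descent}
\begin{definition}[Pareto Descent]\label{def:pd}
Starting from $\bU_1$, choose at each step any
\[
\boldsymbol\lambda^{(t)}\in\arg\min_{\boldsymbol\lambda\in\Delta_m}\Bigl\|\sum_{i}\lambda_i\nabla f_i(\bU_t)\Bigr\|,
\]
and set
\begin{equation}\label{eq:iter}
\phi_t=\sum_i\lambda^{(t)}_if_i,\qquad \bD_t=-\nabla\phi_t(\bU_t),\qquad \bU_{t+1}=\bU_t+\eta_t\bD_t .
\end{equation}
The averaged weights are $\bar\lambda_i=\frac1T\sum_{t=1}^T\lambda_i^{(t)}$.
\end{definition}

These are the weights and directions of \citet{kamani}. If $\bD_t=\mathbf 0$, the sequence stays at $\bU_t$. Their algorithm also has an optional line search, which halves the step until
\begin{equation}\label{eq:armijo}
f_i(\bU_t+\eta_t\bD_t)\le f_i(\bU_t)+\beta\eta_t\ip{\nabla f_i(\bU_t)}{\bD_t}\quad\text{for all } i.
\end{equation}

\section{The Printed Statement and Its Limitations}\label{sec:limits}
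This section explains our hypotheses. The convergence proofs do not depend on it.

\subsection{Projection and line search}
The printed algorithm projects each iterate onto $\mathcal P_r$, whereas its convergence proofs use the unprojected update~\eqref{eq:iter}. With the projection, \eqref{eq:main} fails even on an instance of fair PCA.

\begin{example}\label{ex:proj}
Take $d=2$, $r=1$, $\alpha=2$, and two groups with identical data such that $\bX^\top\bX=\operatorname{diag}(2,1)$. Up to constants, the objectives are $f_1(\bu)=u_2^2$ and $f_2(\bu)=2\|\bu\|^2$. Both are convex and $4$-smooth, and both are $4$-Lipschitz on the unit disc. Let $\bU_1=\be_2$, and let $\bU^*=\be_1$, which is Pareto efficient in $\mathcal P_1$. The weights at $\be_2$ are $(1,0)$ and the direction is $-2\be_2$. Since $\eta=\sqrt2/(4\sqrt T)<1/2$, every step is projected back to $\be_2$. Thus~\eqref{eq:main} reads $1\le\sqrt{8/T}$, which is false for $T\ge9$.
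\end{example}

The printed theorem also sets $\beta=\sqrt T/R$. A convex function lies above its tangent planes, so no step along a strict descent direction satisfies~\eqref{eq:armijo} when $\beta>1$. For $T>R^2$ the optional search must therefore be switched off. We use the prescribed constant step, and $\beta$ plays no role in the convex case.

\subsection{Smoothness and the number of iterations}
The printed statement calls $L$ a Lipschitz constant, and its appendix defines $L$ as the smoothness constant. Neither reading gives~\eqref{eq:main} for all $T$ and $R$, nor do the two together. The next example adapts the classical worst-case function for subgradient methods \citep[Theorem~3.2.1]{nesterov04}.

\begin{example}\label{ex:lip}
Let $m=1$, $f(\bu)=\max_j|u_j|$ on $\mathbb R^T$, and $\bU^*=\mathbf 0$. Start at a unit vector $\mathbf a$ with
\[
\tfrac{3}{2\sqrt T}>a_1>\cdots>a_T>\tfrac1{2\sqrt T}.
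\]
The function is $1$-Lipschitz, $R=1$, and $\eta=1/\sqrt T$. Inductively, $f$ is differentiable at $\bU_t$ with gradient $\be_t$, and step $t$ leaves the $t$th entry with absolute value below $1/(2\sqrt T)$. Hence $f(\bU_t)=a_t$ for $t\le T$, and~\eqref{eq:main} fails.

Now take $g(\bu)=\log\sum_j(e^{u_j}+e^{-u_j})$. Its gradient and Hessian are the mean and covariance of a distribution on $\{\pm\be_j\}$, so $g$ is convex, $1$-Lipschitz and $1$-smooth. Start at $R\mathbf a$ with $\eta=R/\sqrt T$, and let $R\to\infty$. By induction on $t$, the points $\bU_t/R$ tend to the iterates above and $\nabla g(\bU_t)\to\be_t$. Thus $(g(\bU_t)-g(\mathbf 0))/R\to a_t$. For large $R$ the values decrease strictly, and~\eqref{eq:main} still fails.
\end{example}

\begin{example}\label{ex:horizon}
Work on the real line with smoothness constant $L=1$ and $\bU^*=0$. For the single objective $u^2/2$ and $\bU_1=R\ge2\sqrt T$, we have $\eta\ge2$, so the gap is at least $R^2/2>R/(2\sqrt T)$. For the two objectives $3u/4$ and $u^2/2$, with $\bU_1=1$ and $T=1$, the weights are $(1,0)$ and the gap is $3/4>1/2$.
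\end{example}

So a guarantee of the form~\eqref{eq:main} for smooth convex objectives requires $T\ge2$ and $T>R^2/4$. We assume $T\ge\max\{2,R^2\}$. When $\bU_1,\bU^*\in\mathcal P_r$, this holds for every $T\ge4r$.

\section{Adaptive Optimization}
\subsection{Convergence of Pareto descent}
We need only one property of the direction, and it is well known.

\begin{lemma}[Common Descent]\label{lem:angle}
Every $h\in\mathcal F$ satisfies $\ip{\nabla h(\bU_t)}{\bD_t}\le-\|\bD_t\|^2$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:angle}.\end{proof}

Applying it at both ends of a step shows that the decrease of $\phi_t$ controls the next direction as well as the current one.

\begin{lemma}[Double Decrease]\label{lem:double}
Let the $f_i$ be convex and $L$-smooth, and let $\eta_t=\eta\in(0,1/L]$. Then $h(\bU_{t+1})\le h(\bU_t)-\frac\eta2\|\bD_t\|^2$ for every $h\in\mathcal F$, and
\begin{equation}\label{eq:double}
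\phi_t(\bU_{t+1})\le\phi_t(\bU_t)-\frac\eta2\bigl(\|\bD_t\|^2+\|\bD_{t+1}\|^2\bigr).
\end{equation}
\end{lemma}
\begin{proof}See Appendix~\ref{app:double}.\end{proof}

\begin{theorem}[Convex Convergence]\label{thm:convex}
Let each $f_i$ be convex and $L_i$-smooth, and put $L=\max_iL_i>0$. Run Pareto descent with a constant step $\eta\in(0,1/L]$. Then for every $T\ge2$ and every $\bV\in\mathbb R^{d\times r}$,
\begin{equation}\label{eq:general}
\sum_{i=1}^m\bar\lambda_i\bigl(f_i(\bU_T)-f_i(\bV)\bigr)\le\frac{\|\bU_1-\bV\|^2}{2\eta T}.
\end{equation}
In particular, if $R=\|\bU_1-\bU^*\|$ and $T\ge\max\{2,R^2\}$, the step $\eta=R/(L\sqrt T)$ gives~\eqref{eq:main}.
\end{theorem}
\begin{proof}See Appendix~\ref{app:convex}.\end{proof}

Since $\bar{\boldsymbol\lambda}\in\Delta_m$, no point within distance $R$ of $\bU_1$ improves on $\bU_T$ by more than $R^2/(2\eta T)$ in every objective at once.

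\begin{remark}\label{rem:weak}
The original proof uses that the objectives never increase and that $\|\bD_t\|\le L$. Under these two assumptions alone, our argument gives $R^2/(2\eta T)+\eta L^2/2$ for every $T$ and $\eta$ (Appendix~\ref{app:convex}). It therefore also covers what the original proof establishes. At the prescribed step this bound is $RL/\sqrt T$. It is sharp under those assumptions, because $a_T$ in Example~\ref{ex:lip} can be arbitrarily close to $1/\sqrt T$.
\end{remark}

Lemma~\ref{lem:angle} also yields Theorem~3 of \citet{kamani} for the unprojected iteration, with the same constant. The argument is the standard one \citep{fvv}, and we include it so that both convergence guarantees are covered.

\begin{theorem}[Nonconvex Convergence]\label{thm:nonconvex}
Let the $f_i$ be $L$-smooth and bounded below by $\mathsf M_l$, and put $\mathsf M_u=\max_if_i(\bU_1)$. Fix $\beta\in(0,1)$, and let $\eta_t$ be the largest of $1,\frac12,\frac14,\ldots$ that satisfies~\eqref{eq:armijo}. Then
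\[
\min_{t\le T}\|\bD_t\|\le\sqrt{\frac{\mathsf M_u-\mathsf M_l}{CT}},\qquad C=\beta\min\Bigl\{1,\frac{1-\beta}L\Bigr\}.
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:nonconvex}.\end{proof}

\subsection{Comparison with other proofs}
Compared with \citet{kamani}, we dispense with the Lagrangian and its KKT system, the distance recursion, and the gradient bound. We also recover the factor of two that their estimate loses.

The proofs of \citet{fvv} and \citet{tanabe} use the optimality conditions of the direction subproblem to derive
\[
2\eta\bigl(\phi_t(\bU_{t+1})-\phi_t(\bV)\bigr)\le\|\bU_t-\bV\|^2-\|\bU_{t+1}-\bV\|^2,
\]
and then telescope. We never form this inequality or any of the intermediate distances. Their conclusion about $\bU_{T+1}$ needs only the first assertion of Lemma~\ref{lem:double} and the single display~\eqref{eq:square}. The stronger conclusion about $\bU_T$ costs one more substitution in the proof of that lemma. The saving over these proofs is smaller than the saving over the original one, since expanding $\|\bS\|^2$ and telescoping the distances are two forms of the same algebraic identity.

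\section{Conclusion}
For the unprojected iteration, the convex guarantee of Pareto fair PCA follows from the minimum-norm property of the direction, one comparison of a tangent plane with a quadratic upper bound, and one completed square. For smooth convex objectives and $T\ge2$, inequality~\eqref{eq:main} holds when $T\ge R^2$ and can fail when $T\le R^2/4$. We have not determined what happens between these thresholds. Example~\ref{ex:proj} shows that a global guarantee for the projected algorithm would need further assumptions, for instance on the initial point.

\appendix
\section{Proof of Lemma~\ref{lem:angle}}\label{app:angle}
\begin{proof}
For $s\in[0,1]$, the function $(1-s)\phi_t+sh\in\mathcal F$ has gradient $-\bD_t+s(\nabla h(\bU_t)+\bD_t)$ at $\bU_t$. By the choice of $\boldsymbol\lambda^{(t)}$, the squared norm of this gradient is least at $s=0$. Its derivative there, $-2\ip{\bD_t}{\nabla h(\bU_t)+\bD_t}$, is therefore nonnegative.
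\end{proof}

\section{Proof of Lemma~\ref{lem:double}}\label{app:double}
\begin{proof}
Let $h\in\mathcal F$ and let $\bE$ be any matrix. At the point $\bU_{t+1}-\eta\bE=\bU_t+\eta(\bD_t-\bE)$, bound $h$ below by its tangent plane at $\bU_{t+1}$, and above by~\eqref{eq:smooth} at $\bU_t$. Since $L\eta\le1$,
\[
h(\bU_{t+1})-\eta\ip{\nabla h(\bU_{t+1})}{\bE}\;\le\; h(\bU_t)+\eta\ip{\nabla h(\bU_t)}{\bD_t-\bE}+\frac\eta2\|\bD_t-\bE\|^2 .
\]
With $\bE=\mathbf 0$, Lemma~\ref{lem:angle} gives the first assertion. Now take $h=\phi_t$ and $\bE=\bD_{t+1}$. The left side is at least $\phi_t(\bU_{t+1})+\eta\|\bD_{t+1}\|^2$, by Lemma~\ref{lem:angle} at step $t+1$. The right side equals $\phi_t(\bU_t)+\frac\eta2(\|\bD_{t+1}\|^2-\|\bD_t\|^2)$, because $\nabla\phi_t(\bU_t)=-\bD_t$. This is~\eqref{eq:double}.
\end{proof}

\section{Proof of Theorem~\ref{thm:convex}}\label{app:convex}
\begin{proof}
Put $\bS=\sum_{t=1}^T\bD_t$. Then
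\begin{equation}\label{eq:square}
\begin{aligned}
\sum_{t=1}^T\Bigl(\phi_t(\bU_t)-\frac\eta2\|\bD_t\|^2-\phi_t(\bV)\Bigr)
&\stackrel{\text{\ding{192}}}{\le}\sum_{t=1}^T\Bigl(\ip{\bD_t}{\bV-\bU_t}-\frac\eta2\|\bD_t\|^2\Bigr)\\
&\stackrel{\text{\ding{193}}}{=}\ip{\bS}{\bV-\bU_1}-\frac\eta2\|\bS\|^2
\;\stackrel{\text{\ding{194}}}{\le}\;\frac{\|\bV-\bU_1\|^2}{2\eta}.
\end{aligned}
\end{equation}
Here \ding{192} is convexity, \ding{193} substitutes $\bU_t=\bU_1+\eta\sum_{s<t}\bD_s$, and \ding{194} is $\|\bV-\bU_1-\eta\bS\|^2\ge0$.

For $t<T$, Lemma~\ref{lem:double} gives $\phi_t(\bU_T)\le\phi_t(\bU_{t+1})\le\phi_t(\bU_t)-\frac\eta2(\|\bD_t\|^2+\|\bD_{t+1}\|^2)$. As $T\ge2$, each of $\bD_1,\ldots,\bD_T$ occurs in at least one of these inequalities. The left side of~\eqref{eq:square} is therefore at least
\[
\sum_{t=1}^T\bigl(\phi_t(\bU_T)-\phi_t(\bV)\bigr)=T\sum_{i=1}^m\bar\lambda_i\bigl(f_i(\bU_T)-f_i(\bV)\bigr),
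\]
which proves~\eqref{eq:general}. If $0<R^2\le T$, then $\eta=R/(L\sqrt T)\le1/L$, and taking $\bV=\bU^*$ gives~\eqref{eq:main}. If $R=0$, both sides of~\eqref{eq:main} vanish.
\end{proof}

For Remark~\ref{rem:weak}, note that~\eqref{eq:square} uses only convexity and holds for every $\eta>0$ and $T\ge1$. Insert $\phi_t(\bU_T)\le\phi_t(\bU_t)$ and $\|\bD_t\|\le L$, and divide by $T$.

\section{Proof of Theorem~\ref{thm:nonconvex}}\label{app:nonconvex}
\begin{proof}
By~\eqref{eq:smooth} and Lemma~\ref{lem:angle},
\[
f_i(\bU_t+\eta\bD_t)\le f_i(\bU_t)+\eta\Bigl(1-\frac{L\eta}2\Bigr)\ip{\nabla f_i(\bU_t)}{\bD_t}.
\]
The inner product is nonpositive, so every positive $\eta\le2(1-\beta)/L$ satisfies~\eqref{eq:armijo}. Hence $\eta_t\ge\min\{1,(1-\beta)/L\}$. By~\eqref{eq:armijo} and Lemma~\ref{lem:angle}, step $t$ lowers $f_1$ by at least $C\|\bD_t\|^2$. The total decrease over $T$ steps is at most $\mathsf M_u-\mathsf M_l$, and the bound follows.
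\end{proof}

\end{document}
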